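# ON DESIGNS FOR SPLINE DERIVATIVE ESTIMATION WITH ARBITRARY KNOTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The derivatives of a regression spline have bias of the best possible order when the knots and the design points are spread evenly. We ask which derivatives can keep this property for arbitrary knots, if the design may be chosen to suit the knots. Let the spline have order $m\ge 3$. Call a set of derivative orders attainable if every knot sequence has a design under which the maximum bias of each of these derivatives is at most a constant, depending only on $m$, times the error of its best spline approximation. We prove that a subset of $\{0,\dots,m-1\}$ is attainable if and only if it is contained in $\{d-1,d\}$ for an integer $1\le d\le m/2$. The designs are supported on the two endpoints and the sign changes of a weighted equioscillating spline, and we give local bounds for their bias and variance. For all other sets, we give lower bounds that hold for every design and every choice of weights.

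*Key words and phrases:* Arbitrary knots, bias, B-splines, derivative estimators, experimental design, regression splines, spline interpolation, total positivity.

## 1. Introduction

A single fitted spline is often asked to supply several curves. In a growth study, for instance, the same fit gives height, velocity and acceleration. The knots are usually placed where the response changes quickly, so their spacing can be very uneven. If the experimenter also decides where to observe, it is natural to look for a design that makes all of the required derivatives accurate. We determine when such a design exists.

The model is

$$y_j=g(x_j)+\epsilon_j,\quad j=1,\dots,n, \tag{1}$$

with fixed $x_j\in[0,1]$ and uncorrelated errors of mean zero and variance $\sigma^2$. The derivative $g^{(i)}$ is estimated by the $i$th derivative of a least squares spline $\hat g$ of order $m$.

Zhou and Wolfe (2000), continuing Zhou, Shen and Wolfe (1998), studied these estimators for nearly equally spaced knots and a design with a positive continuous density. They observed that one order of magnitude for the number of knots suits all $i\le m-2$, and they indicated that their bound on the global mesh ratio could be weakened. A bounded mesh ratio is also assumed in later work such as Huang (2003), Cattaneo, Farrell and Feng (2020), and Antwi Boasiako and Staudenmayer (2022). Some restriction is needed if the design ignores the knots: even for linear splines, least squares with respect to Lebesgue measure is unstable for the first derivative on strongly graded meshes (Crouzeix and Thomée (1987)).

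For the function itself, arbitrary knots can be handled. Demko (1985) showed that interpolation at the extreme points of an equioscillating spline is bounded in terms of $m$ alone. Shadrin (2001) proved de Boor's conjecture that the same holds for least squares with respect to Lebesgue measure.

For derivatives, the results we know concern particular schemes. When $m$ is even, interpolation at the knots, with derivative data at the two ends, is bounded for the derivative of order $m/2$ by Shadrin's theorem and for that of order $m/2-1$ by Volkov (2005). It is unbounded for the other orders; see Volkov and Subbotin (2015) and Volkov (2019). When $m=3$, interpolation at the midpoints is bounded for orders 0 and 1 (Marsden (1974), Kammerer, Reddien and Varga (1974)).

We allow all designs and all weights, and find exactly which sets of derivatives can have nearly best bias uniformly in the knots. Any two consecutive orders not exceeding $m/2$ can be served by one design. Two orders that differ by two or more cannot, and neither can any single order above $m/2$. The positive statement extends Demko's existence theorem to derivatives. It also shows that, once the nodes are free, the pair of middle derivatives of Shadrin and Volkov can be replaced by any lower consecutive pair. The proof does not use their theorems.

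Section 2 defines the estimators and the designs. The main results are in Section 3, and Section 4 treats integrated bias and displaced design points. Section 5 contains the proofs.

## 2. Spline Derivative Estimators and Their Designs

Fix $m\ge3$. Throughout, $C,c>0$ and $\gamma\in(0,1)$ depend only on $m$ and may change from line to line. We write $\|\cdot\|$ for the norm of $L_\infty[0,1]$ and $|E|$ for the length of an interval $E$.

Let $0=t_0<t_1<\dots<t_{k+1}=1$, and put $t_j=0$ for $j<0$ and $t_j=1$ for $j>k+1$. Let $S_\nu$ be the space of splines of order $\nu$ with simple knots $t_1,\dots,t_k$. Its normalized B-splines $N_{l,\nu}$, $1\le l\le k+\nu$, have supports $[t_{l-\nu},t_l]$. If $s=\sum_l c_l(s)N_{l,\nu}$, then

$$c_l(s')=(\nu-1)\frac{c_{l+1}(s)-c_l(s)}{t_l-t_{l-\nu+1}},\quad 1\le l\le k+\nu-1. \tag{2}$$

A *design* consists of points $x_j$ and weights $\omega_j>0$ for which $\sum_j\omega_j(y_j-s(x_j))^2$ has a unique minimizer $\hat g\in S_m$. Then $E\hat g=Pg$, where $P$ is a linear projector onto $S_m$. For $0\le i\le m-1$, let

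$$A_i=\sup\{\|(Pg)^{(i)}\|:\ \|g^{(i)}\|\le1\}.$$

Here $g$ is continuous if $i=0$, and $g^{(i-1)}$ is Lipschitz if $i\ge1$. We have $1\le A_i<\infty$. Since $P$ reproduces splines,

$$\|E\hat g^{(i)}-g^{(i)}\|\le(1+A_i)\min_{f\in S_{m-i}}\|g^{(i)}-f\|, \tag{3}$$

and no constant smaller than $A_i-1$ works for all $g$. Because $E\hat g^{(i)}\in S_{m-i}$, the minimum in (3) is a lower bound for the bias under every design.

We call $\mathcal I\subset\{0,\dots,m-1\}$ *attainable* if there is a constant $C$ such that every knot sequence has a design with $A_i\le C$ for all $i\in\mathcal I$.

To describe our designs, fix an integer $d$ with $1\le d\le m/2$, and set

$$p=m-d,\qquad K=k+p,\qquad L=k+m-1.$$

Note that $p\ge\max(d,2)$. Let $I_l=[t_{l-p},t_l]$, and define the local length scale

$$\delta(x)=\min_{1\le l\le K}\ \max_{z\in I_l}|x-z|.$$

This function is positive and has Lipschitz constant 1. Away from the ends, it is the distance from $x$ to the $(p+1)$th nearest knot.

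We show in Section 5 that there are $T\in S_{m-1}$ and points $\zeta_1<\dots<\zeta_L$ with

$$|T|\le\delta^{d-1},\qquad T(\zeta_r)=(-1)^{L-r}\delta(\zeta_r)^{d-1},\quad r=1,\dots,L. \tag{4}$$

Any such $T$ has exactly $L-1$ sign changes $\tau_1<\dots<\tau_{L-1}$. Put $\tau_0=0$, $\tau_L=1$ and $J_r=[\tau_{r-1},\tau_r]$. The design $\mathcal D_d$ takes $n_r\ge1$ equally weighted observations at $\tau_r$, for $r=0,\dots,L$. It has $k+m$ support points, so $\hat g$ will be the spline that interpolates the sample means. For $m=3$, the points $\tau_1,\dots,\tau_{L-1}$ can be taken to be the midpoints of the knot intervals.

## 3. Bias Results for Arbitrary Knots

The attainable sets are as follows.

**Theorem 3.1.** *Let $m\ge3$. A set $\mathcal I\subset\{0,\dots,m-1\}$ is attainable if and only if $\mathcal I\subset\{d-1,d\}$ for some integer $d$ with $1\le d\le m/2$.*

Sufficiency follows from the next theorem, which also shows that bias and variance are determined locally. Square brackets denote divided differences.

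**Theorem 3.2.** *Let $1\le d\le m/2$ and $i\in\{d-1,d\}$. For any knots, $\mathcal D_d$ is a design, and for $x\in J_r$,*

$$|(Pg)^{(i)}(x)|\le C\sum_{j=0}^{L-i}\gamma^{|r-j|}\,\big|[\tau_j,\dots,\tau_{j+i}]g\big|. \tag{5}$$

*In particular, $A_i\le C$. Moreover, for $g\in C^i[0,1]$ and every $f\in S_{m-i}$,*

$$|E\hat g^{(i)}(x)-g^{(i)}(x)|\le C\sum_{j=1}^{L}\gamma^{|r-j|}\max_{J_j}|g^{(i)}-f|, \tag{6}$$

$$\operatorname{Var}(\hat g^{(i)}(x))\le C\sigma^2\sum_{j=0}^{L}\frac{\gamma^{2|r-j|}}{n_j\,\delta(\tau_j)^{2i}}. \tag{7}$$

Necessity comes from two different obstructions.

**Theorem 3.3.** *The following hold for every design.*

(a) *If $k\ge1$, $i\ge0$ and $i+2\le i'\le m-1$, then*

$$A_i^{\,i'-i-1}A_{i'}\ge c\,(t_2/t_1)^{i'-i-1}.$$

(b) *Let $m/2<i\le m-1$. If, for some $r$ with $2m\le r\le k-2m$,*

$$(t_r-t_{r-2m})+(t_{r+1+2m}-t_{r+1})\le\varepsilon\,(t_{r+1}-t_r),$$

*then $A_i\ge c/\varepsilon$.*

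**Remark 1.** With arbitrary knots, a cubic spline can serve $(g,g')$ or $(g',g'')$, but not $(g,g'')$. The third derivative requires $m\ge6$, whereas $m=5$ is enough under the assumptions of Zhou and Wolfe (2000). These statements concern the constant in (3), that is, the worst case over $g$.

**Remark 2.** Let $h$ be the largest knot spacing. For $g\in C^m[0,1]$, (3) gives bias $O(h^{m-i})$ under $\mathcal D_d$ for $i=d-1,d$, with no condition on the mesh ratio. The bias does not depend on the $n_j$, which can therefore be chosen to control (7). For a bounded mesh ratio and equal $n_j$, (7) has the usual order $n^{-1}h^{-2i-1}$.

**Remark 3.** The power of $t_2/t_1$ in Theorem 3.3(a) is sharp when $i+1\le m/2$. Take $k=1$, $t_1\le1/2$, and the design $\mathcal D_{i+1}$, so that $A_i$ and $A_{i+1}$ are bounded. After subtracting from $g$ its Taylor polynomial of degree $i'-1$, we have $\|g^{(i+1)}\|\le\|g^{(i')}\|$. Markov's inequality on the two knot intervals then gives $A_{i'}\le Ct_1^{-(i'-i-1)}$.

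## 4. Extensions

**Integrated bias.** For the higher of the two derivatives, the same design is nearly best in every $L_q$ norm.

**Theorem 4.1.** *Let $1\le d\le m/2$ and $1\le q\le\infty$. Suppose that $g^{(d-1)}$ is absolutely continuous and $g^{(d)}\in L_q[0,1]$. For any knots, under $\mathcal D_d$,*

$$\|E\hat g^{(d)}-g^{(d)}\|_{L_q}\le C\min_{f\in S_{m-d}}\|g^{(d)}-f\|_{L_q}.$$

**Displaced design points.** The support points need only be located to within a fixed fraction of the local scale.

**Theorem 4.2.** *Let $1\le d\le m/2$. There is $\varepsilon_0>0$, depending only on $m$, with the following property. For any knots, if each $\tau_r$ in $\mathcal D_d$ is replaced by a point $\tilde\tau_r\in[0,1]$ with $|\tilde\tau_r-\tau_r|\le\varepsilon_0\delta(\tau_r)$, then the result is a design with $A_{d-1},A_d\le C$.*

Thus observational data that have a point within $\varepsilon_0\delta(x)$ of each $x$ contain a subset with these bias properties.

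## 5. Proofs

A matrix is totally positive (TP) if all of its minors are nonnegative. We use the following standard results; for the first two, see de Boor (2001), Chapters IX–XIII.

1. B-splines are nonnegative, sum to one, and are locally linearly independent, and $\max_l|c_l(s)|\le C\|s\|$. If $x\in(t_{l-\nu},t_l)$ is not a knot, the de Boor–Fix formula gives
$$c_l(s)=\sum_{a=0}^{\nu-1}(-1)^{\nu-1-a}\psi^{(\nu-1-a)}(x)s^{(a)}(x),\qquad \psi(z)=\frac{1}{(\nu-1)!}\prod_{j=l-\nu+1}^{l-1}(t_j-z). \tag{8}$$

2. B-spline collocation matrices are TP. If $s\in S_\nu$ alternates strictly in sign at $z_1<\dots<z_q$, then there are $l_1<\dots<l_q$ with
$$c_{l_a}(s)\,s(z_a)\,N_{l_a,\nu}(z_a)>0,\quad a=1,\dots,q. \tag{9}$$

3. Suppose that no element of a $q$-dimensional subspace of $C[0,1]$ has more than $q-1$ sign changes. Then every continuous function has a best uniform approximation from the subspace whose error attains its norm, with alternating signs, at $q+1$ points (Jones and Karlovitz (1970)).

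4. The B-splines built from an extended complete Tchebycheff system are nonnegative and have TP collocation matrices (Karlin (1968), Chapter 10; Schumaker (1981), Chapter 9).

Our use of an equioscillating spline follows Demko (1985). Bounding the inverse of a TP matrix through one alternating vector is an idea of de Boor, and is also the starting point of Shadrin (2001). The additional steps here are the weight $\delta^{d-1}$ and the passage from order $d$ to order $d-1$, for which we use Laguerre's polar derivative.

We first construct $T$. By (9), the third result applies to the span of $N_{l,m-1}/\delta^{d-1}$, $l<L$. Approximating $N_{L,m-1}/\delta^{d-1}$ from this span and normalizing the error gives (4).

By (9), $c_l(T)$ is nonzero with sign $(-1)^{L-l}$. Hence $T$ vanishes on no interval and has exactly $L-1$ sign changes, and $(-1)^{L-r}T\ge0$ on $J_r$. Replacing $\zeta_r$ in (9) by any point of $J_r$ at which $T\ne0$, we find

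$$J_r\subset[t_{r-m+1},t_r]. \tag{10}$$

Put $\phi=T^{(d-1)}\in S_p$. By (2), $c_l(\phi)$ is nonzero with sign $(-1)^{K-l}$.

**Lemma 5.1.** *Let $s\in S_\nu$ with $p\le\nu\le m$, let $x\in[0,1]$, and suppose $|s|\le M$ at all points of $[0,1]$ within $\delta(x)$ of $x$. Then*

$$|s^{(a)}(x)|\le CM\delta(x)^{-a},\quad 0\le a\le\nu-p.$$

*If also $|s(x)|\ge2^{-m}M>0$, then $s$ has no zero on some subinterval of $[0,1]$ of length $c\delta(x)$ with endpoint $x$.*

**Proof of Lemma 5.1.** The open interval $B=(x-\delta(x),x+\delta(x))$ contains no $I_l$ with $1\le l\le K$. If $B$ contains 0 or 1, then $s$ is a polynomial on $B\cap[0,1]$, and Markov's inequality gives both claims.

Otherwise $B$ contains at most $p$ knots. Rescale it to $(-1,1)$. Each of $(-1,-1/2)$ and $(1/2,1)$ contains a knot-free interval of length $1/(2p+2)$. Continue the corresponding polynomial pieces outward to $-2$ and $2$. The new spline agrees with $s$ on $[-1/2,1/2]$, is bounded by $CM$, and has at most $p$ interior knots, all in $[-1,1]$.

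For these knots, every B-spline of order at least $p$ has a support that reaches $-2$ or $2$, and so has length at least 1. The first claim follows from (2). Among the B-splines of order $p-1$, at most one has a support shorter than 1. Therefore either $s'\le CM$ throughout $[-1/2,1/2]$, or $s'\ge-CM$ throughout. This gives the second claim.

The next lemma is where $d\le m/2$ is needed.

**Lemma 5.2.** *For each $1\le l\le K$, there is $s\in S_{m-1}$ with $|s|\le\delta^{d-1}$ and $|c_l(s^{(d-1)})|\ge c$.*

**Proof of Lemma 5.2.** Define $I_j=[t_{j-p},t_j]$ for all integers $j$, so that $|I_j|>0$ exactly when $1\le j\le K$. Let $w=|I_l|$. We first find $a\le l\le b=a+d-1$ such that

(i) $|I_j|\ge w/p$ for $a\le j\le b$;

(ii) one end of $F=[t_{a-p},t_b]$, which we call the near end, is within $w$ of $I_l$.

Some knot interval $[t_{e-1},t_e]\subset I_l$ has length at least $w/p$. It lies in each of $I_e,\dots,I_{e+p-1}$, and $e\le l\le e+p-1$. Let $b$ be the largest index in $[l,l+d-1]$ with $|I_l|,\dots,|I_b|\ge w/p$.

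If $b=l+d-1$, then $a=l$ and both properties hold. Otherwise $|I_{b+1}|<w/p$, which forces $b\ge e+p-1$. Then $a\ge e+p-d\ge e$, giving (i). Also $t_b\le t_{b+1-p}+w/p\le t_l+w$, giving (ii).

Consider $s_0=N_{b,m-1}$, whose support is $F$. By (2), $s_0^{(d-1)}$ is a combination of $N_{a,p},\dots,N_{b,p}$, and

$$|c_j(s_0^{(d-1)})|=\frac{(m-2)!}{(p-1)!}\sum\ \prod_{\nu=p}^{m-2}|E_\nu|^{-1}.$$

The sum is over all chains $I_j=E_p\subset E_{p+1}\subset\dots\subset E_{m-1}=F$ in which each step adjoins the next knot on one side.

Let $(F_\nu)$ be the chain that starts from $I_l$ and adjoins the knots on the near side first. Suppose the near end is $z=t_{a-p}$; the other case is symmetric. Either $F_\nu\subset[z,t_l]$, an interval of length at most $2w$, or $F_\nu=[z,t_{a-p+\nu}]$. In any chain, $E_\nu$ has length at least $w/p$, left end at most $t_{b-p}\le t_l$, and right end at least $t_{a-p+\nu}$. Hence

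$$|F_\nu|\le2w+|E_\nu|\le(2p+1)|E_\nu|.$$

It follows that $\|s_0^{(d-1)}\|\le C|c_l(s_0^{(d-1)})|$. Rescale $s_0$ so that this coefficient has modulus 1.

By (i), each end of $F$ occurs at most $p$ times among the knots of $s_0$. So $s_0$ vanishes there to order $d-1$, and $|s_0(x)|\le C\operatorname{dist}(x,\partial F)^{d-1}$ on $F$.

Finally, let $x\in F$, and let $I_j$ attain the minimum that defines $\delta(x)$. If $j\le a$ or $j\ge b$, then an end of $F$ is within $\delta(x)$ of $x$. If $a<j<b$, then $I_j$ meets $I_l$ and $w\le p|I_j|\le2p\delta(x)$, so the near end is within $(4p+1)\delta(x)$ of $x$. Thus $|s_0|\le C\delta^{d-1}$, and $s=s_0/C$ has the required properties.

**Lemma 5.3.**

(i) *$c\le|c_l(\phi)|\le C$ for all $l$.*

(ii) *$\delta(x)\le C|J_r|$ for $x\in J_r$.*

(iii) *If $E\subset J_r$ is an interval with $\min_E\delta\le C_1|E|$, then $\int_E|T|\ge c_1|E|^d$, where $c_1>0$ depends only on $m$ and $C_1$.*

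**Proof of Lemma 5.3.** Within distance $\delta(x)$ of $x$, we have $|T|\le(2\delta(x))^{d-1}$. Lemma 5.1 therefore gives $\|\phi\|\le C$, and hence the upper bound in (i). Applied at $\zeta_r$, it also gives $|J_r|\ge c\delta(\zeta_r)$. This implies (ii), since $\delta$ is Lipschitz.

Let $s$ be as in Lemma 5.2. For $|\theta|<1$, the spline $T+\theta s$ has the sign of $T$ at every $\zeta_r$. By (9) and (2), $c_l(\phi)+\theta c_l(s^{(d-1)})$ then has the sign of $c_l(\phi)$. This proves the lower bound in (i).

By (10), $E$ contains a knot-free interval $E'$ with $|E'|\ge|E|/m$. Let $x$ be its midpoint, so that $\delta(x)\le m(C_1+1)|E'|$. Say $x\in(t_{e-1},t_e)$, and let $I_{l_0}$ attain $\delta(x)$. Take the integer $l\in[e,e+p-1]$ that is nearest to $l_0$. Then $x\in(t_{l-p},t_l)$, and the knots $t_{l-p+1},\dots,t_{l-1}$ are all within $\delta(x)$ of $x$. By (i), (8) and the equivalence of norms on polynomials,

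$$c\le C\sum_{a=0}^{p-1}\delta(x)^a|T^{(d-1+a)}(x)|\le C_2|E'|^{-d}\int_{E'}|T|,$$

where $C_2$ depends only on $m$ and $C_1$. This proves (iii).

We next introduce weighted divided differences. Let $\rho\in C^\infty[0,1]$ be positive, and put

$$\lambda_r(u)=\int_{J_r}u\rho,\qquad U_j=J_j\cup\dots\cup J_{j+d-1}=[\tau_{j-1},\tau_{j+d-1}],\quad 1\le j\le K.$$

The functions whose $(d-1)$th derivative is a multiple of $\rho$ form an extended complete Tchebycheff space of dimension $d$. Let $\Psi_j$ be its B-spline with simple knots $\tau_{j-1},\dots,\tau_{j+d-1}$ and integral one, and write $\Lambda_j(f)=\int\Psi_jf$.

On $J_r\subset U_j$ we have $\Psi_j^{(d-1)}=(-1)^{r-j}\alpha_{jr}\rho$, where $\alpha_{jr}>0$ by Rolle's theorem. Integration by parts gives

$$\Lambda_j(u^{(d-1)})=\sum_{r=j}^{j+d-1}(-1)^{j+d-1-r}\alpha_{jr}\lambda_r(u). \tag{11}$$

In particular,

$$(-1)^{K-j}\Lambda_j(\phi)=\sum_{r=j}^{j+d-1}\alpha_{jr}\lambda_r(|T|)\in(0,C]. \tag{12}$$

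Fix $J_r\subset U_j$. There is a nonzero polynomial $Q$ of degree at most $d-1$ with $\lambda_{r'}(Q)=0$ for the other $d-1$ intervals $J_{r'}\subset U_j$. It has a zero inside each of them, so it has degree exactly $d-1$, and we take it monic. By (11), $\alpha_{jr}|\lambda_r(Q)|=(d-1)!$. Hence

$$|\Lambda_j(\phi)|\ge\lambda_r(|T|)/\lambda_r(|Q|). \tag{13}$$

Since $|Q|\le|U_j|^{d-1}$ on $U_j$, Lemma 5.3 yields

$$|\Lambda_j(\phi)|\ge c\,\frac{\min_{J_r}\rho}{\max_{J_r}\rho}\quad\text{if $J_r$ is a longest interval of $U_j$.} \tag{14}$$

**Lemma 5.4.** *Suppose that among any $4d$ consecutive indices in $\{1,\dots,K\}$ there is one with $|\Lambda_j(\phi)|\ge c_0>0$. Then, for $f\in S_p$ and $x\in J_r$,*

$$|f(x)|\le C\sum_{j=1}^K\gamma^{|r-j|}\left|\frac{\Lambda_j(f)}{\Lambda_j(\phi)}\right|,$$

*where $C$ and $\gamma$ depend only on $m$ and $c_0$.*

**Proof of Lemma 5.4.** Let $B_{jl}=\Lambda_j(N_{l,p})$ for $1\le j,l\le K$. The matrix $B$ is TP by the composition formula, and its rows sum to one. By (10), $B_{jl}=0$ for $|j-l|\ge m$.

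We check that $B$ is invertible. Suppose $f\in S_p$ and $\Lambda_j(f)=0$ for all $j$. Choose $u\in S_{m-1}$ with $u^{(d-1)}=f$ and $\lambda_r(u)=0$ for $r<d$. By (11), all $\lambda_r(u)$ vanish. For every real $\theta$, the spline $T+\theta u$ therefore takes the sign $(-1)^{L-r}$ inside each $J_r$. By (9), the signs of its coefficients do not depend on $\theta$. So $u=0$, and $f=0$.

By Jacobi's formula for the minors of an inverse, the matrix with entries $(-1)^{l+j}(B^{-1})_{lj}$ is TP. Therefore

$$\Theta_{lj}=(B^{-1})_{lj}\,\Lambda_j(\phi)/c_l(\phi)$$

defines a TP matrix whose rows sum to one, and

$$\frac{c_l(f)}{c_l(\phi)}=\sum_j\Theta_{lj}\frac{\Lambda_j(f)}{\Lambda_j(\phi)}.$$

By Lemma 5.3(i) and (10), it suffices to show that $\Theta_{lb}\le C\gamma^{|l-b|}$.

Fix $b$, and let $\pi_l=\sum_{j\le b}\Theta_{lj}\in[0,1]$. The difference $\pi_l-\pi_{l+1}$ is a sum of $2\times2$ minors of $\Theta$, so $\pi_l$ is nonincreasing. The spline with coefficients $\pi_lc_l(\phi)$ is annihilated by $\Lambda_j$ for $j>b$. For such $j$ with $m<j\le K-m$, we obtain

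$$\pi_{j-m}|\Lambda_j(\phi)|=\Big|\sum_lB_{jl}(\pi_{j-m}-\pi_l)c_l(\phi)\Big|\le C(\pi_{j-m}-\pi_{j+m}).$$

By the hypothesis, $\pi_{l+2m+4d}\le(1-c_0/C)\pi_l$ whenever $b\le l\le K-2m-4d$. Hence $\Theta_{lb}\le\pi_l\le C\gamma^{l-b}$ for $l\ge b$. Reversing the order of the indices covers $l\le b$.

Besides $\rho=1$, we need one family of weights. Let $J^*$ be one of the intervals $J_r$, with midpoint $\xi$. Choose a smooth $\rho$ such that

$$\rho(x)=|x-\xi|^{-m}\ \text{ off } J^*,\qquad 1\le(|J^*|/2)^m\rho\le2\ \text{ on } J^*. \tag{15}$$

**Lemma 5.5.** *Let $\rho$ satisfy* (15).

(i) *Suppose the last interval $J=[z,z']$ of $U_j$ lies to the right of $J^*$, and put $R=z-\xi$. If $|J|\ge R$ and $U_j\subset[\xi-2dR,z']$, then $|\Lambda_j(\phi)|\ge c$, and $\Psi_j(x)\le CR^p(x-\xi)^{-p-1}$ on $J$. The mirror image of this statement also holds.*

(ii) *The hypothesis of Lemma 5.4 holds with $c_0$ depending only on $m$.*

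**Proof of Lemma 5.5.** Write $J=J_r$. By Lemma 5.3(ii), $\delta(z)\le\delta(\xi)+R\le CR$. Lemma 5.3(iii) then gives

$$\lambda_r(|T|)\ge(2R)^{-m}\int_z^{z+R}|T|\ge cR^{-p}.$$

On $J$ we have $|Q(x)|\le C(x-\xi)^{d-1}$, so $\lambda_r(|Q|)\le CR^{-p}$. Now (13) gives the first claim of (i).

By (12), $\alpha_{jr}\le CR^p$. Integrating $|\Psi_j^{(d-1)}(x)|=\alpha_{jr}(x-\xi)^{-m}$ a total of $d-1$ times from $z'$ gives the second claim.

For (ii), note that any $4d$ consecutive intervals $J_r$ include $2d-1$ consecutive ones on the same side of $J^*$, say the right. Suppose one of the last $d$ of these is at least as long as its distance from $\xi$. Then (i) applies to the $U_j$ that ends with it. Otherwise $\rho$ varies by a factor of at most $2^m$ on each of the last $d$, and (14) applies to their union.

**Proof of (5) for $i=d$.** Take $\rho=1$. Then $\Psi_j$ is an ordinary B-spline, and

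$$\Lambda_j(s^{(d)})=d!\,[\tau_{j-1},\dots,\tau_{j+d-1}]s.$$

By (14), $|\Lambda_j(\phi)|\ge c$ for every $j$. Lemma 5.4 therefore gives (5), with $s$ in place of both $g$ and $Pg$, for every $s\in S_m$.

In particular, a spline in $S_m$ that vanishes at all $\tau_r$ is a polynomial of degree less than $d$, and so is zero. Since $\dim S_m=L+1$, it follows that $\mathcal D_d$ is a design and that $Pg$ interpolates $g$ at the $\tau_r$. This proves (5) for $i=d$.

**Proof of (5) for $i=d-1$.** Put $\beta_j(g)=(d-1)!\,[\tau_j,\dots,\tau_{j+d-1}]g$ for $0\le j\le K$. Fix $b\in\{0,\dots,K\}$. The conditions $\beta_b(s)=1$ and $\beta_j(s)=0$ for $j\ne b$ determine $s\in S_m$ up to a polynomial of degree at most $d-2$. Let $v=v_b=s^{(d-1)}$. Since

$$(Pg)^{(d-1)}=\sum_b\beta_b(g)v_b,$$

it suffices to prove

$$|v(x)|\le C\gamma^{|r-b|},\quad x\in J_r. \tag{16}$$

We use two choices of the free polynomial. The first, $s$, vanishes at all $\tau_r$ with $r>b$. The second, $\tilde s$, vanishes at all $\tau_r$ with $r<b+d-1$.

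Let $U$ be the shorter of $U_b$ and $U_{b+1}$; if $b=0$ or $b=K$, only one of them is defined. Put $W=|U|$. Let $J^*$ be a longest interval $J_r$ in $U$, let $\xi$ be its midpoint, and take $\rho$ as in (15).

*Step 1: preliminary bounds.* The only nonzero $d$th divided differences of $s$ on consecutive nodes are those over $U_b$ and $U_{b+1}$, and they are at most $1/W$ in modulus. The case $i=d$ gives

$$|v'(x)|\le C\gamma^{|r-b|}/W,\quad x\in J_r. \tag{17}$$

The interval $[\tau_b,\tau_{b+d-1}]\subset U$ contains a point where $v=1$, and it contains $d-1$ zeros of each of $s$ and $\tilde s$. Hence $|v(x)|\le C(1+|x-\xi|/W)$ on $[0,1]$. By Rolle's theorem, $|s|+W|s'|\le CW^{d-1}$ on $U$, and the same holds for $\tilde s$.

Form the polar derivatives

$$u=(m-1)s-(x-\xi)s',\qquad\tilde u=(m-1)\tilde s-(x-\xi)\tilde s'.$$

The leading terms cancel, so both belong to $S_{m-1}$. They have the same $(d-1)$th derivative,

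$$f=pv-(x-\xi)v'\in S_p.$$

We have

$$|u|+|\tilde u|\le CW^{d-1}\ \text{ on } U,\qquad|f(x)|\le C(1+|x-\xi|/W)\ \text{ on }[0,1]. \tag{18}$$

*Step 2: decay of $f$.* We claim that

$$|\Lambda_j(f)|\le C|\Lambda_j(\phi)|\ \text{ for all } j,\qquad\Lambda_j(f)=0\ \text{ for }|j-b|>d. \tag{19}$$

The key identity is

$$u(x)(x-\xi)^{-m}=-\frac{d}{dx}\{s(x)(x-\xi)^{1-m}\}.$$

It shows that $\lambda_r(u)=0$ whenever $J_r\ne J^*$ and $s$ vanishes at both ends of $J_r$.

Let $j\ge b+2$. Then $s$ vanishes at every node of $U_j$, so only $J^*$ can contribute to (11). It does so only if $J^*\subset U_j$, which requires $|j-b|\le d$. In that case, (12), (15), (18) and Lemma 5.3 give

$$\left|\frac{\Lambda_j(f)}{\Lambda_j(\phi)}\right|\le\frac{\int_{J^*}|u|\rho}{\int_{J^*}|T|\rho}\le\frac{CW^{d-1}|J^*|}{|J^*|^d}\le C.$$

For $j\le b-1$, the same argument applies to $\tilde u$.

It remains to treat $j=b$ and $j=b+1$. By symmetry, assume $U=U_b$. Then $|\Lambda_b(\phi)|\ge c$ by (14), and $|\Lambda_b(f)|\le C$ by (18).

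If $U_{b+1}$ is defined, its last interval $J=[z,z']$ begins at the right end of $U$, and the rest of it lies in $U$. Put $R=z-\xi$, so that $W/(2d)\le R\le W$.

If $|J|<R$, then on $U_{b+1}$ the weight $\rho$ varies by a bounded factor and $|f|\le C$. So (14) gives the required inequality.

If $|J|\ge R$, Lemma 5.5(i) gives $|\Lambda_{b+1}(\phi)|\ge c$ and

$$|\Lambda_{b+1}(f)|\le C+CR^{p-1}\int_R^\infty x^{-p}\,dx\le C,$$

because $p\ge2$. This proves (19). Lemmas 5.4 and 5.5 now yield

$$|f(x)|\le C\gamma^{|r-b|},\quad x\in J_r. \tag{20}$$

*Step 3: recovering $v$.* Let $H=1-\xi$. Solving $pv-(x-\xi)v'=f$ for $x>\xi$ gives

$$v(x)=v(1)\Big(\frac{x-\xi}{H}\Big)^p+(x-\xi)^p\int_x^1\frac{f(z)}{(z-\xi)^{p+1}}\,dz. \tag{21}$$

The last term is at most $\max_{[x,1]}|f|$ in modulus. Put $\kappa=\gamma^{K-b}$. In view of (20), inequality (16) for $x>\xi$ will follow once we show $|v(1)|\le C\kappa$.

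We have $\beta_K(s)=\int v\,d\mu$, where $\mu$ is a probability measure on $[\tau_K,1]$ with mean $(\tau_K+\dots+\tau_L)/d$. It has a B-spline density if $d\ge2$, and is the point mass at 1 if $d=1$. Also $|\beta_K(s)|\le\kappa$ and $\tau_K\ge\tau_b\ge\xi-W$.

If $H\le2dW$, then $[\tau_K,1]$ has length at most $CW$. By (17), $v$ varies by at most $C\kappa$ on it, so $|v(1)|\le C\kappa$.

Suppose $H>2dW$. We claim that

$$|v(x)-v(1)\{(x-\xi)_+/H\}^p|\le C\kappa\quad\text{on }[\tau_K,1].$$

For $x>\xi$, this follows from (20) and (21). A point $x\in[\tau_K,\xi]$ exists only if $K-b\le d$; it then lies in $U$, where $|v|\le C$. This proves the claim.

The mean of $\mu$ is at least $\xi-W+H/d\ge\xi+H/(2d)$. Integrating the claim against $\mu$ and using Jensen's inequality gives $(2d)^{-p}|v(1)|\le C\kappa$.

Thus (16) holds for $x>\xi$. Reflection gives it for $x<\xi$, and continuity gives it at $\xi$.

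**Proof of Theorem 3.2.** Inequality (5) has been proved. The mean value theorem for divided differences then gives $A_i\le C$.

For (6), choose $s\in S_m$ with $s^{(i)}=f$. Write $Pg-g=P(g-s)-(g-s)$, and apply (5) to $g-s$.

For (7), consider the data that equal 1 at $\tau_j$ and 0 at the other nodes. By Lemma 5.3(ii), their $i$th divided differences are at most $C\delta(\tau_j)^{-i}$. By (5), the sample mean at $\tau_j$ therefore enters $\hat g^{(i)}(x)$ with a coefficient of modulus at most $C\gamma^{|r-j|}\delta(\tau_j)^{-i}$. The sample means are uncorrelated with variances $\sigma^2/n_j$, and (7) follows.

Both parts of Theorem 3.3 rest on one lemma.

**Lemma 5.6.** *Insert one new simple knot $\eta$, and denote the refined knots by $t'_j$. Let $g$ be a spline of order $m$ with these knots, and let $e=g-Pg$ for any design on the original knots. Then, for $0\le a\le i\le m-1$,*

$$|e^{(a)}(0)|\le(t_1')^{i-a}|e^{(i)}(0)|, \tag{22}$$

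*and on every knot interval $(t'_{l-1},t'_l)$,*

$$|e^{(a)}|\le C(t'_{l+m-2}-t'_{l-m+1})^{i-a}\|e^{(i)}\|. \tag{23}$$

**Proof of Lemma 5.6.** Form the matrix of weighted inner products, over the design points, between the original and the refined B-splines. It has $k+m$ rows and $k+m+1$ columns, and it is TP by the Cauchy–Binet formula. It has full row rank, because the least squares fit is unique.

The normal equations say that the coefficient vector of $e$ lies in the kernel of this matrix. The kernel is spanned by the vector of signed maximal minors, so the coefficients of $e$ alternate weakly in sign. By (2), the same is true of every derivative, and for $a\le m-2$,

$$|c_l(e^{(a)})|+|c_{l+1}(e^{(a)})|=\frac{t'_l-t'_{l-m+a+1}}{m-a-1}\,|c_l(e^{(a+1)})|.$$

Since $c_1(e^{(a)})=e^{(a)}(0)$, iteration with $l=1$ gives (22). Iteration over the B-splines that do not vanish on the given knot interval, together with $|c_l(e^{(i)})|\le C\|e^{(i)}\|$, gives (23).

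**Proof of Theorem 3.3.** (a) Put $\nu=i'-i-1\ge1$. Since $A_i,A_{i'}\ge1$, we may assume $t_1\le t_2/2$. For $t_1<\eta<t_2$, take $g(x)=(1-x/\eta)_+^{m-1}$, so that $\|g^{(a)}\|\le C\eta^{-a}$. On $[0,t_2]$,

$$Pg=Q+\theta(1-x/t_1)_+^{m-1}$$

for a polynomial $Q$ and a constant $\theta$.

The bounds on $(Pg)^{(i)}$ and $(Pg)^{(i')}$ over $[t_1,t_2]$ imply that, on all of $[0,t_2]$,

$$|Q^{(i+1)}|\le CA_i\eta^{-i}/t_2,\qquad|Q^{(i')}|\le CA_{i'}\eta^{-i'}.$$

The bound on $(Pg)^{(i')}(0)$ then gives $|\theta|\le CA_{i'}(t_1/\eta)^{i'}$. By (22), $|e^{(i+1)}(0)|\le CA_{i'}t_1^\nu\eta^{-i'}$. Since $g=Pg+e$ and $|g^{(i+1)}(0)|\ge\eta^{-i-1}$, we conclude that

$$1\le C_0\{A_i\eta/t_2+A_{i'}(t_1/\eta)^\nu\},$$

where $C_0\ge1$ depends only on $m$.

Now take $\eta=t_2/(2C_0A_i)$. If $\eta>t_1$, the last inequality gives the result. If $\eta\le t_1$, then $A_i\ge t_2/(2C_0t_1)$, and the result again follows.

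(b) We may assume $\varepsilon\le1$. Let $H=t_{r+1}-t_r$, and let $\eta$ be the midpoint of $[t_r,t_{r+1}]$. Choose $g$ so that $g^{(i)}$ is the normalized B-spline of order $m-i$ with knots $\eta,t_{r+1},\dots,t_{r+m-i}$. Then $\|e^{(i)}\|\le2A_i$.

On $[t_r,t_{r+1}]$, the function $e$ is a polynomial of degree less than $m$ plus $\theta(x-\eta)_+^{m-1}$, where $\theta\ge cH^{i+1-m}$. Let $\Delta$ be the $m$th divided difference of $e$ with $t_r$ repeated $i$ times and $t_{r+1}$ repeated $m+1-i$ times. It annihilates the polynomial. Since a B-spline is positive inside its support, scaling gives

$$\Delta\ge c\theta/H\ge cH^{i-m}.$$

On the other hand, apply (23) to $(t_{r-m},t_{r-m+1})$ and to $(t_{r+m-1},t_{r+m})$, and use Taylor's formula. This gives

$$|e^{(a)}(t_r)|+|e^{(a)}(t_{r+1})|\le C(\varepsilon H)^{i-a}A_i,\quad 0\le a<i.$$

Because $i>m/2$, we have $m+1-i\le i$, so $\Delta$ involves only these derivatives. Hence

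$$|\Delta|\le C\sum_{a<i}H^{a-m}(\varepsilon H)^{i-a}A_i\le C\varepsilon H^{i-m}A_i.$$

Comparing the two bounds gives $A_i\ge c/\varepsilon$.

**Proof of Theorem 3.1.** By Theorem 3.2, every subset of $\{d-1,d\}$ with $1\le d\le m/2$ is attainable. By Theorem 3.3, an attainable set contains no order above $m/2$ and no two orders that differ by two or more. It is therefore such a subset.

**Proof of Theorem 4.1.** Since $P$ reproduces splines, it suffices to bound the linear map $g^{(d)}\mapsto(Pg)^{(d)}$ on $L_q$. The case $q=\infty$ is in Theorem 3.2. By the Riesz–Thorin theorem, only $q=1$ remains.

Let $V_j=\sum_{b<j}v_b$. Reproduction of $x^{d-1}$ gives $\sum_bv_b=1$, so

$$(Pg)^{(d)}=\sum_{j=1}^K\{\beta_{j-1}(g)-\beta_j(g)\}V_j'.$$

By (16), on each $J_r$ either $|V_j|$ or $|1-V_j|$ is at most $C\gamma^{|r-j|}$. By (10), $V_j$ has at most $m$ polynomial pieces on $J_r$. Its total variation there is thus at most $C\gamma^{|r-j|}$, and so $\|V_j'\|_{L_1}\le C$.

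Finally, with $\rho=1$,

$$\beta_j(g)-\beta_{j-1}(g)=\int d^{-1}|U_j|\Psi_j\,g^{(d)}.$$

The functions $d^{-1}|U_j|\Psi_j$ are normalized B-splines, and their sum is at most one. The bound for $q=1$ follows.

**Proof of Theorem 4.2.** Let $s\in S_m$ and $i\in\{d-1,d\}$, and move the nodes linearly from $\tau_r$ to $\tilde\tau_r$. By Lemma 5.3(ii), for small $\varepsilon_0$ the gaps next to the $r$th node remain at least $c\delta(\tau_r)$.

Consider an $i$th divided difference of $s$ on consecutive nodes. Its derivative with respect to the $r$th node is the divided difference with that node doubled. This is at most $C\|s^{(i)}\|/\delta(\tau_r)$ in modulus, by the recurrence for divided differences if $i\ge1$, and by Lemma 5.1 if $i=0$. Hence (5) gives

$$\|s^{(i)}\|\le C\max_j\big|[\tilde\tau_j,\dots,\tilde\tau_{j+i}]s\big|+C\varepsilon_0\|s^{(i)}\|.$$

For small $\varepsilon_0$, the last term can be absorbed on the left. Interpolation at the $\tilde\tau_r$ is then uniquely solvable, and $A_i\le C$.
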